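# A short proof of conjugacy for the breakdown-free block conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract** Ji and Li showed that their breakdown-free block conjugate gradient (BFBCG) method keeps its orthogonality and conjugacy properties when the residual block loses rank. We give a shorter proof in the same setting: exact arithmetic, a symmetric positive definite matrix and preconditioner, and arbitrary ranks. The proof is a single induction, in which one comparison of dimensions replaces the earlier rank lemmas. We also prove directly the convergence rate governed by $\lambda_n/\lambda_r$, where $r$ is the rank of the initial residual and $\lambda_1\le\dots\le\lambda_n$ are the eigenvalues of the preconditioned matrix. This bound assumes $\lambda_r<\lambda_n$, and its explicit constant depends on the eigenvalues. An example shows that neither qualification can be dropped.

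**Keywords** Block conjugate gradient method · Rank deficiency · Block Krylov subspace · Conjugacy · Convergence rate

**Mathematics Subject Classification** 65F10 · 15A03

## 1 Introduction

Let $A$ be an $n\times n$ symmetric positive definite (SPD) matrix and $B$ an $n\times s$ matrix. O'Leary's block conjugate gradient (BCG) method [12] extends the conjugate gradient (CG) method [7] to the system

$$AX=B.$$

With $X^*=A^{-1}B$, it minimizes

$$F(X)=\operatorname{trace}\big((X-X^*)^TA(X-X^*)\big)$$

over a growing sequence of affine block Krylov subspaces. Its formulas invert $s\times s$ matrices that become singular when the residual columns become dependent.

The breakdown-free block conjugate gradient (BFBCG) method of Ji and Li [9] works with a basis of the current search space, so its inverses always exist. Each new search space is made conjugate only to its immediate predecessor. The main theorem of [9] states that it is nevertheless conjugate to all earlier search spaces, even after a loss of rank (Theorem 3.2 there, accompanied by Theorem 3.1 on residual orthogonality). That proof goes through a chain of rank identities, which allow a rectangular parameter matrix to be cancelled.

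In this paper, we prove the theorem in full without those identities. If $M$ is the SPD preconditioner, $\mathcal K$ the current Krylov subspace and $\mathcal Z$ the range of the new preconditioned residual, then

$$\mathcal Z\oplus\mathcal K\subseteq\mathcal Z+MA\mathcal K .$$

The right side is the next Krylov subspace. Its dimension cannot exceed that of the left side, so the two are equal. Since $\mathcal Z$ occurs on both sides, we never need to know its dimension, and rank deficiency requires no separate treatment.

We also treat the convergence bound [9, Theorem 4.1], without using the theorem of O'Leary on which its published proof rests. The printed statement needs two qualifications: the reduced condition number must exceed 1, and the constant must be allowed to depend on the spectrum. We prove the bound with these qualifications and show that it is false without them. Exact arithmetic is assumed throughout.

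Section 2 recalls the algorithm, and Sect. 3 proves the main theorem. Convergence is the subject of Sect. 4. Section 5 gives two examples, Sect. 6 compares the proof with earlier work, and Sect. 7 concludes.

## 2 The algorithm and its one-step relations

Algorithm 1 is BFBCG [9, Algorithm 2], written without tildes and without the stopping test. Here $\operatorname{orth}(Y)$ is a matrix whose columns form a basis of the range of $Y$. The basis is orthonormal in [9], but any basis will do. If $Y=0$, the basis is empty and the updates involving it are zero.

> **Algorithm 1: BFBCG**
>
> **Input:** SPD matrices $A,M\in\mathbb R^{n\times n}$ and arbitrary $B,X_0\in\mathbb R^{n\times s}$.
>
> $R_0=B-AX_0,\quad Z_0=MR_0,\quad P_0=\operatorname{orth}(Z_0)$
>
> **For** $i=0,1,2,\dots$
>
> $\qquad\alpha_i=(P_i^TAP_i)^{-1}P_i^TR_i$
>
> $\qquad X_{i+1}=X_i+P_i\alpha_i$
>
> $\qquad R_{i+1}=R_i-AP_i\alpha_i$
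>
> $\qquad Z_{i+1}=MR_{i+1}$
>
> $\qquad\beta_i=-(P_i^TAP_i)^{-1}P_i^TAZ_{i+1}$
>
> $\qquad P_{i+1}=\operatorname{orth}(Z_{i+1}+P_i\beta_i)$
>
> **End**

The inverses exist because $A$ is SPD and the columns of $P_i$ are independent. The updates preserve $R_i=B-AX_i$.

Let $\mathcal P_i$ and $\mathcal Z_i$ be the ranges of $P_i$ and $Z_i$. We write $\perp$ for orthogonality and $\perp_A$ for conjugacy ($x^TAy=0$). For a matrix, these symbols refer to its range. Substituting $\alpha_i$ and $\beta_i$ gives $P_i^TR_{i+1}=0$ and $P_i^TA(Z_{i+1}+P_i\beta_i)=0$, that is,

$$R_{i+1}\perp\mathcal P_i,\qquad \mathcal P_{i+1}\perp_A\mathcal P_i. \tag{2.1}$$

The last line of the loop gives

$$\mathcal P_i+\mathcal P_{i+1}=\mathcal P_i+\mathcal Z_{i+1}. \tag{2.2}$$

The block Krylov subspaces are $\mathcal K_{-1}=\{0\}$ and $\mathcal K_i=\sum_{j=0}^i(MA)^j\mathcal Z_0\subseteq\mathbb R^n$. By definition,

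$$\mathcal K_i\subseteq\mathcal K_{i+1}=\mathcal Z_0+MA\mathcal K_i\qquad(i\ge-1). \tag{2.3}$$

## 3 Orthogonality and conjugacy under rank deficiency

The following statement contains Theorems 3.1 and 3.2 and Corollary 3.1 of [9].

**Theorem 3.1** *Let $A$ and $M$ be SPD. Whatever the ranks of the residual matrices, Algorithm 1 satisfies, for every $i\ge0$,*

*(a) $\mathcal P_i\perp_A\mathcal K_{i-1}$;*

*(b) $\mathcal P_0+\dots+\mathcal P_i=\mathcal K_i$;*

*(c) $R_{i+1}\perp\mathcal K_i$.*

*In particular, $\mathcal P_{i+1}\perp_A\mathcal P_j$ and $R_{i+1}\perp\mathcal P_j$ for all $j\le i$.*

*Proof* For $i=0$, the claims follow from $\mathcal P_0=\mathcal K_0$ and (2.1). Assume them up to $i$, so that $\mathcal K_i=\mathcal K_{i-1}+\mathcal P_i$. We prove them for $i+1$.

(a) If $v\in\mathcal K_{i-1}$, then $MAv\in\mathcal K_i$, so $Z_{i+1}^TAv=R_{i+1}^TMAv=0$. Thus $\mathcal K_{i-1}$ is conjugate to $\mathcal Z_{i+1}$ as well as to $\mathcal P_i$, and hence to $\mathcal P_{i+1}$ by (2.2). With (2.1), this gives $\mathcal P_{i+1}\perp_A\mathcal K_i$.

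(b) The columns of $Z_0-Z_{i+1}=MA(X_{i+1}-X_0)$ lie in $MA\mathcal K_i$. We may therefore replace $\mathcal Z_0$ by $\mathcal Z_{i+1}$ in (2.3), obtaining

$$\mathcal Z_{i+1}+\mathcal K_i\ \subseteq\ \mathcal K_{i+1}\ =\ \mathcal Z_{i+1}+MA\mathcal K_i. \tag{3.1}$$

The sum on the left is direct: if $w$ is in the range of $R_{i+1}$ and $Mw\in\mathcal K_i$, then $w^TMw=0$, so $w=0$. Since $\dim MA\mathcal K_i\le\dim\mathcal K_i$, the inclusion is an equality. By (2.2), $\mathcal K_{i+1}=\mathcal K_i+\mathcal P_{i+1}$.

(c) Both terms of $R_{i+2}=R_{i+1}-AP_{i+1}\alpha_{i+1}$ are orthogonal to $\mathcal K_i$, the second by (a). Also $R_{i+2}\perp\mathcal P_{i+1}$ by (2.1). Hence $R_{i+2}\perp\mathcal K_{i+1}$ by (b). □

This completes the proof of the main theorem. The two corollaries below recover the minimization property and the auxiliary results of [9, Sect. 3]. Let $e_i^{(k)}$ be the $k$th column of the error matrix $E_i=X_i-X^*$.

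**Corollary 3.1** *For every $i\ge0$, the error $e_i^{(k)}$ has the least $A$-norm in $e_0^{(k)}+\mathcal K_{i-1}$. Hence $X_i$ minimizes $F$ among all $X$ for which $X-X_0$ has its columns in $\mathcal K_{i-1}$.*

*Proof* The case $i=0$ is trivial. Otherwise, $e_i^{(k)}$ lies in this affine space by (b). It is conjugate to $\mathcal K_{i-1}$ by (c), because $AE_i=-R_i$. Apply the Pythagorean theorem. □

**Corollary 3.2** *We have $R_{i+1}^TMR_j=0$ for $j\le i$, and $Z_{i+1}^TAP_j=0$ for $j<i$. Moreover,*

$$\operatorname{rank}(P_i^TR_i)=\operatorname{rank}R_i=\dim\mathcal P_i=\dim\mathcal K_i-\dim\mathcal K_{i-1}. \tag{3.2}$$

*Proof* The proof of Theorem 3.1 gives $\mathcal Z_{i+1}\perp_A\mathcal K_{i-1}$ and

$$\mathcal K_i=\mathcal K_{i-1}\oplus\mathcal Z_i=\mathcal K_{i-1}\oplus\mathcal P_i.$$

Together with (c), these give all claims but the first equality in (3.2). If $P_i^TR_iy=0$, then $R_iy$ is orthogonal to $\mathcal K_{i-1}+\mathcal P_i=\mathcal K_i$, which contains $MR_iy$. Thus $R_iy=0$, so $P_i^TR_i$ and $R_i$ have the same kernel. □

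## 4 Convergence analysis

We first determine when the iteration terminates, and then bound the error before termination. The matrices $A$ and $M$ remain SPD.

### 4.1 Number of iterations

**Proposition 4.1** *The ranks $r_i=\operatorname{rank}R_i$ are nonincreasing. The first index $\nu$ with $X_\nu=X^*$ is the first index with $\mathcal K_\nu=\mathcal K_{\nu-1}$, and*

$$r_0+\dots+r_{\nu-1}=\dim\mathcal K_{\nu-1}\le n.$$

*Proof* The first claim follows from $R_{i+1}=\big(I-AP_i(P_i^TAP_i)^{-1}P_i^T\big)R_i$. The others follow from (3.2). □

### 4.2 Convergence rate

The matrix $MA$ is self-adjoint and positive definite in the $A$-inner product. Let $u_1,\dots,u_n$ be $A$-orthonormal eigenvectors with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$, and put

$$\rho_q=\frac{1-\sqrt{\lambda_q/\lambda_n}}{1+\sqrt{\lambda_q/\lambda_n}}.$$

We use the classical Chebyshev estimate [15, Sect. 6.11]: for each $j\ge0$ there is a real polynomial $p$ with

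$$\deg p\le j,\qquad p(0)=1,\qquad |p|\le2\rho_q^{\,j}\ \text{ on }[\lambda_q,\lambda_n]. \tag{4.1}$$

If $\lambda_q=\lambda_n$, take $p(x)=(1-x/\lambda_n)^j$ and read $0^0$ as 1.

**Lemma 4.1** *Let $m\ge0$, and suppose that $v\in e_0^{(k)}+\mathcal K_{m-1}$ lies in the span of $u_q,\dots,u_n$. Then*

$$\|e_{m+j}^{(k)}\|_A\le2\rho_q^{\,j}\|v\|_A\qquad(j\ge0).$$

*Proof* Since $MAE_0=-Z_0$, (2.3) gives $MAv\in\mathcal K_m$. For $p$ as in (4.1), it follows that $p(MA)v\in e_0^{(k)}+\mathcal K_{m+j-1}$. Expansion in eigenvectors gives $\|p(MA)v\|_A\le2\rho_q^{\,j}\|v\|_A$. Apply Corollary 3.1. □

The next theorem is the bound of [9, Theorem 4.1] with an explicit constant.

**Theorem 4.1** *Suppose that $R_0$ has rank $r\ge1$ and that $\lambda_r<\lambda_n$. Then, for all $i\ge0$ and all columns $k$,*

$$\|e_i^{(k)}\|_A^2\le c\,\rho_r^{2i},\qquad c=4\left(\frac{\lambda_n}{\rho_r\lambda_1}\right)^{2(r-1)}F(X_0).$$

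*Proof* The vector

$$v=\prod_{l=1}^{r-1}\big(I-\lambda_l^{-1}MA\big)\,e_0^{(k)}$$

lies in $e_0^{(k)}+\mathcal K_{r-2}$ and in the span of $u_r,\dots,u_n$. Each factor has $A$-norm at most $\lambda_n/\lambda_1$. For $i\ge r-1$, Lemma 4.1 with $m=r-1$ and $q=r$ gives

$$\|e_i^{(k)}\|_A\le2\rho_r^{\,i-r+1}(\lambda_n/\lambda_1)^{r-1}\|e_0^{(k)}\|_A .$$

This also holds for $i<r-1$, because $0<\rho_r<1$ and $\|e_i^{(k)}\|_A\le\|e_0^{(k)}\|_A$ by Corollary 3.1. Square and use $\|e_0^{(k)}\|_A^2\le F(X_0)$. □

If $\lambda_r=\lambda_n$, the same $v$ with $j=1$ shows that $E_r=0$. In that case the bound printed in [9] asserts $E_1=0$, which can fail (Sect. 5.1).

The proof just given applies equally to single-vector CG, so Theorem 4.1 alone does not express a benefit of blocks. The benefit appears when the initial block can remove several eigencomponents in one step.

**Theorem 4.2** *Let $1\le q<n$ and $U=[u_1,\dots,u_q]$, and suppose that $U^TR_0$ has rank $q$. Let the columns of $W$ be an $A$-orthonormal basis of $\mathcal Z_0$, and let $\sigma$ be the $q$th largest singular value of $G=U^TAW$. Then $\sigma>0$ and*

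$$\|e_{i+1}^{(k)}\|_A\le2(1+\sigma^{-1})\,\rho_{q+1}^{\,i}\,\|e_0^{(k)}\|_A\qquad(i\ge0).$$

*Proof* The matrix $U^TAZ_0=\operatorname{diag}(\lambda_1,\dots,\lambda_q)\,U^TR_0$ has rank $q$. Hence $G$ has rank $q$ and a right inverse $G^+$ of norm $\sigma^{-1}$. The vector

$$v=e_0^{(k)}-WG^+U^TAe_0^{(k)}\in e_0^{(k)}+\mathcal K_0$$

satisfies $U^TAv=0$ and $\|v\|_A\le(1+\sigma^{-1})\|e_0^{(k)}\|_A$. Apply Lemma 4.1 with $m=1$ and with $q+1$ in place of $q$. □

## 5 Examples

Two exact computations show why the hypotheses are needed.

### 5.1 A 3 × 3 example for the convergence bound

For $t\ge2$, take

$$A=I,\qquad M=\operatorname{diag}(1,2,t),\qquad X_0=0,\qquad B=\begin{bmatrix}1&0&0\\1&0&0\\0&1&0\end{bmatrix}.$$

Here $r=2<s=3$ and $\lambda_n/\lambda_r=t/2$, while $E_0=-B$ is independent of $t$. The space $\mathcal K_0$ is spanned by $(1,2,0)^T$ and $(0,0,1)^T$. By Corollary 3.1, the squared norm of the first column of $E_1$ is the squared distance from $(1,1,0)^T$ to $\mathcal K_0$, namely $2-9/5=1/5$.

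The bound of [9, Theorem 4.1] therefore requires $1/5\le c\rho_2^2$. For $t=2$ we have $\rho_2=0$, and no constant works. Since $\rho_2\to0$ as $t\downarrow2$, no constant depending on $E_0$ alone works for all $t>2$ either.

### 5.2 A 2 × 2 example with an indefinite preconditioner

The proof of Theorem 3.1 uses the definiteness of $M$ only once, to show that the sum in (3.1) is direct. Symmetry and invertibility would not suffice.

Take $A=I$, $M=\operatorname{diag}(1,-1)$ and $R_0=(1,1)^T$. Then $\mathcal P_0$ is spanned by $(1,-1)^T$, so $\alpha_0=0$ and $Z_1=Z_0$. It follows that $\mathcal P_1=\{0\}$, $Z_2=Z_0$ and $\mathcal P_2=\mathcal P_0$. Thus $\mathcal P_2$ is not conjugate to $\mathcal P_0$.

## 6 Relation to other work

### 6.1 Proving conjugacy

The algorithm and its conjugacy theorem are due to Ji and Li [9], whose proof is the simplest earlier one known to us that allows loss of rank. It has four stages:

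1. Two rank inequalities give $\operatorname{rank}P_i=\operatorname{rank}R_i$ (Proposition 2.1 there).
2. A factorization of the direction block shows that $P_i^TR_i$ has full row rank (Lemma 3.1).
3. Mutual $M$-orthogonality of the residuals (Corollaries 3.1 and 3.2) gives $Z_{i+1}^TAP_j\alpha_j=0$ for $j<i$, and $\alpha_j$ is cancelled (Lemma 3.2).
4. A Gram–Schmidt calculation yields conjugacy (Theorem 3.2).

The corollaries in the third stage depend on conjugacy at earlier steps, so a complete version of that argument must also be enclosed in an induction. The proof in Sect. 3 has the induction alone. It computes no rank of a parameter matrix, cancels no matrix, and uses no pairwise relations between residuals. The results of the first three stages follow afterwards, in Corollary 3.2.

Steps (a) and (c) of our proof are the usual CG arguments [5, 7, 12]. Counting dimensions is also familiar when the residuals have full rank, since the Krylov subspace gains at most $s$ dimensions and the residual supplies $s$. That count fails after a loss of rank. Our contribution is to repair it by exchanging $\mathcal Z_0$ for $\mathcal Z_{i+1}$ in (3.1), and to use it in place of the rank lemmas.

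### 6.2 Handling rank deficiency

The link between dependent residuals and lost Krylov dimensions is known from Nikishin and Yeremin [11] and, for block GMRES, from Robbé and Sadkane [13]; see the account in [16, Sect. 3]. We do not claim (3.2) as a new fact. The index $\nu$ in Proposition 4.1 is the block grade of Gutknecht and Schmelzer [6].

The recent treatments of BCG through the block Lanczos process [10, 17] assume Krylov subspaces of full dimension in their derivations. Dubrulle [4] deals with rank deficiency while keeping the block size, and Birk and Frommer [2] use a deflated Lanczos process. Those algorithms differ from Algorithm 1. Our results do not address them, nor rounding errors or the removal of nearly dependent columns. Numerical comparisons can be found in [17].

### 6.3 Bounding the error

The rate governed by $\lambda_n/\lambda_s$ is due to O'Leary [12], and [9] reduces the rank-deficient case to her result. The devices in Sect. 4.2 are classical. Removing outlying eigenvalues by linear factors appears in Jennings [8] and in Axelsson and Lindskog [1]. Cancelling eigencomponents by a combination of starting vectors is standard in block Lanczos analysis [14]. Chen, Huber, Lin and Zaid [3] prove related BCG bounds in which a few initial steps have the effect of deflation.

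## 7 Conclusions

For SPD $A$ and $M$ in exact arithmetic, the orthogonality and conjugacy of BFBCG follow from one short induction that is the same for all residual ranks. Optimality, the rank identities and finite termination are direct consequences. The rate governed by $\lambda_n/\lambda_r$ then follows from a scalar polynomial estimate, provided that $\lambda_r<\lambda_n$ and that the constant may depend on the spectrum.
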